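# Compositional Hardness of Interdependent Code – A Treedepth Law for Black-Box Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Dividing a program among several large language model (LLM) agents keeps each context short, but the parts must then fit together. We determine, up to a factor $O(k^3)$, the worst-case number of LLM generations that the best multi-agent system needs to write $k$ interdependent modules. The model and the tests are black boxes, and it is known which modules each test reads. Our one assumption on the model is that, when shown $m$ modules that can be completed to a correct program, it adds any requested module without losing this property with probability at least $1/N_m$, where $N_m$ is nondecreasing. The answer is a weighted treedepth of the dependency graph. For constant $N_m=N>1$ it is $N^{\text{treedepth}}$, which is polynomial in $k$ for pipelines and trees, $e^{\Theta(\sqrt k)}$ for grids, and $e^{\Theta(k)}$ for expanders. The smallest context window that suffices in the worst case is exactly the treewidth. The lower bound covers adaptive systems with unlimited computation, and the upper bound is attained by a system that generates all its code before running any test.

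## 1 Introduction

LLMs are commonly used as generators of candidate programs, which are sampled until one passes the tests. Wolf et al. (2024) call the required number of samples the *generation complexity*. They assume that tasks sharing a context add noise to each other's logits, an effect they name *screening*. Under this assumption, and a bound on the number of solutions, they show that solving two subproblems in one context is harder than solving them separately by a factor exponential in the solution length. This favors giving each part of a program to its own agent.

In that comparison, any correct solutions of the subproblems combine into a correct program. Real modules must agree on data formats, invariants and specifications. A choice that looks harmless in one module can make a distant module impossible to write. Showing an agent more of the code helps it to stay consistent, but brings screening back. Wolf et al. leave this problem of coherence open, and it decides whether multi-agent systems can escape the exponential cost of large programs at all.

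In this work, we solve the problem in a worst-case, black-box setting. A program has $k$ modules and a dependency graph $G$. The LLM is described by a nondecreasing *profile* $N_0,N_1,\dots$, where $N_m$ bounds the generation complexity of adding one module to a context that holds $m$ others (Assumption 1). We optimize over all systems that call the model and run tests, including those that backtrack, rewrite modules and combine code from different attempts.

We define an explicit graph parameter $\Phi(G)$ and prove that the optimal number of generations lies between $\Phi(G)/4$ and $16k^3\Phi(G)$, for every graph and profile (Theorem 1). In this setting, the theorem has three consequences.

- **Hardness is governed by structure.** Up to a polynomial factor, the program is as hard as writing between $\mathrm{tw}(G)+1$ and $\mathrm{td}(G)$ modules in a single context, where $\mathrm{tw}$ is treewidth and $\mathrm{td}$ is treedepth.
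- **The context window has a sharp threshold.** If the model is reliable only on fewer than $\mathrm{tw}(G)$ modules, no bounded number of generations suffices, even when the model is flawless inside its window.
- **Debugging saves only a polynomial factor.** A system that never uses a test result to choose a prompt is within a factor $64k^3$ of the worst-case optimum.

We also show that a perfect verifier of partial programs reduces the cost to $N_{\mathrm{tw}(G)}$, up to a factor $O(k)$ (Theorem 2). Treewidth thus measures the cost of coherence alone, and treedepth enters because bad choices are discovered late.

## 2 Related Works

**Single-agent and multi-agent systems:** Rizvi-Martel et al. (2025) bound the communication and parallel time of transformer agents on recall, state tracking and multi-hop reasoning. Tran and Kiela (2026) argue by data processing that a single agent with perfect use of its context is at least as good as a team. Anchan and Sen (2026) take a context degradation curve as given, as we do, and find when cutting a chain of steps into chunks pays for an assumed handoff loss. Yang et al. (2026) partition coding tasks according to their dependencies. To our knowledge, no earlier result determines the optimal generation complexity over all systems for a general dependency graph.

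**Search with an unreliable generator:** Shalev-Shwartz and Shashua (2025) study left-to-right reasoning in which each step is correct with probability bounded below, together with learned backtracking. Assumption 1 is a version of that condition that allows any order and depends on the context size. Botta et al. (2025) prove exponential query lower bounds for autoregressive generation without a process verifier by hiding a secret string. Our lower bound also hides a secret. It must do so using only local tests, and with a model that remains competent in every order of generation.

**Graph decompositions and games:** Recursing on separators is classical in constraint satisfaction (Freuder and Quinn, 1985; Dechter and Mateescu, 2007), and our upper bound is a randomized form of this recursion. Treewidth characterizes the power of local consistency algorithms (Atserias et al., 2007), and treedepth characterizes monotone formulas for homomorphism polynomials (Komarath et al., 2022). Our lower bound uses the cops and robber game of Seymour and Thomas (1993), whose version with a bounded number of placements was shown to be monotone by Adler and Fluck (2024). The idea of building a structure whose elements are plays of a game comes from Abramsky et al. (2017).

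## 3 Framework

### 3.1 Interdependent Coding Problems

Let $V$ be a set of $k$ *modules*. A module may be a function, a file or an interface specification. A program $y$ assigns a string $y_v$ to each $v\in V$, and $y_S$ denotes an assignment to a subset $S$.

**Definition 1.** Fix a family of *scopes* $e\subseteq V$ covering $V$. A *problem* assigns to each scope a test, which is a predicate of $y_e$. A program is *correct* if it passes all tests, and we require that a correct program exist. A partial program $y_S$ is *extendable* if it is the restriction of a correct program. The *dependency graph* $G$ joins two modules when they share a scope.

### 3.2 Screening Profiles and Generation Complexity

A *call*, or generation, shows the model a partial program $y_S$ and requests a module $v\notin S$. It returns an independent sample $y_v\sim P(\cdot\mid y_S,v)$. The problem statement and any chain of thought are absorbed into $P$. A *profile* is a sequence $1\le N_0\le N_1\le\dots\le\infty$.

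**Assumption 1.** For every extendable $y_S$ and every $v\notin S$, the sample $y_v$ makes $(y_S,y_v)$ extendable with probability at least $1/N_{|S|}$.

Screening corresponds to growth of $N_m$ with $m$, and we allow any rate of growth. A *window of $w$ modules* is a profile with $N_m<\infty$ exactly for $m\le w$. The assumption promises nothing about compatibility with modules that the model was not shown.

A single context that writes $j$ modules in sequence keeps them extendable with probability at least $1/F(j)$, where

$$F(j)=N_0N_1\cdots N_{j-1}.$$

Thus $F(k)$ is the single-context guarantee for the whole program.

**Definition 2.** A *multi-agent system* is a randomized algorithm that knows the scopes and the profile, and learns about the problem only through calls and tests. It may submit arbitrary strings adaptively and use unlimited computation. Its number of tests may be bounded by any finite function of the scopes and the profile. The *optimal generation complexity* $N^*$ is the least $T$ for which some system makes at most $T$ calls and outputs a correct program with probability at least $1/2$, for every problem and model satisfying Assumption 1. If there is no such $T$, then $N^*=\infty$.

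### 3.3 Plans and Their Cost

For $C\subseteq V$, let $\partial C$ be the set of modules outside $C$ that have a neighbor in $C$. Connected sets are understood to be nonempty.

**Definition 3.** A *plan* is a forest of connected sets called *regions*. Its roots are the components of $G$. Each region $C$ has a chosen module $v_C\in C$, and its children are the components of $C\setminus\{v_C\}$. Define

$$\Phi(G)=\min_{\text{plans}}\ \max_{C_1\supset\dots\supset C_j}\ \prod_{i=1}^{j}N_{|\partial C_i|},$$

where the maximum is over root-to-leaf chains of the plan.

A plan has $k$ regions. It prescribes that $v_C$ be written with the modules of $\partial C$ in context. Two standard parameters have equivalent definitions in these terms (see Bodlaender et al., 1995). The treedepth $\mathrm{td}(G)$ is the minimum over plans of the number of regions in the longest chain. The treewidth $\mathrm{tw}(G)$ is the minimum over plans of $\max_C|\partial C|$.

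## 4 Results

We first show that a plan can be executed at nearly its cost, although the system cannot recognize extendable partial programs.

**Lemma 1.** *Under Assumption 1, if $\Phi(G)<\infty$, some system finds a correct program with probability at least $1/2$ using at most $16k^3\Phi(G)$ calls. Its prompts do not depend on test results.*

The proof is in Appendix A. The system samples candidates for $v_C$ and, for each one, solves the child regions separately. Amplifying the success probability at every level would lose a factor exponential in the depth. We choose the numbers of candidates so that these losses telescope.

The main step is to show that no other strategy does substantially better.

**Lemma 2.** *Let $R$ be finite with $1\le R\le\Phi(G)$, and let $\lambda\in\mathbb N$. There is a distribution over problems and models, all satisfying Assumption 1, on which every system with at most $T$ calls and $Q$ tests succeeds with probability at most*

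$$\frac{2T}{R}+k(T+Q+1)2^{-\lambda}.$$

The proof is in Appendices B and C. In the hard problem, each attempt leaves one connected part of the program unfinished. Every module written in that part carries a design choice, and a bad choice has no visible effect until the last step. A system can shorten its context by omitting modules, but the unfinished part then grows through them. We show that omitting modules never beats the best plan, and that the tests reject every mixture of different attempts.

Letting $\lambda\to\infty$ in Lemma 2 gives $N^*\ge R/4$. Together with Lemma 1, this proves our main result.

**Theorem 1.** *For every family of scopes on $k$ modules and every profile, the worst-case complexity of Definition 2 satisfies*

$$\frac{\Phi(G)}{4}\ \le\ N^*\ \le\ 16k^3\,\Phi(G).$$

**Corollary 1.** *For every profile,*

$$F(\mathrm{tw}(G)+1)\le\Phi(G)\le F(\mathrm{td}(G)).$$

*For a constant profile $N$, we have $\Phi(G)=N^{\mathrm{td}(G)}$. For a window of $w$ modules, $N^*$ is finite if and only if $w\ge\mathrm{tw}(G)$.*

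*Proof.* Along a chain, the boundary size starts at $0$ and grows by at most one per step. So the $i$-th factor is at most $N_{i-1}$, which gives the upper bound. Every plan has a chain that reaches boundary size $\mathrm{tw}(G)$, and this chain passes through all smaller sizes, which gives the lower bound. The other claims follow from Section 3.3 and Theorem 1. ∎

### 4.1 Generation Complexity with Verifiers and Exact Samplers

A *process verifier* reports whether a partial program is extendable. We count its uses as tests.

**Theorem 2.** *If the systems in Definition 2 also have a perfect process verifier, then*

$$N_{\mathrm{tw}(G)}/4\ \le\ N^*\ \le\ 2k\,N_{\mathrm{tw}(G)}.$$

A verifier therefore removes the product along chains, but does not reduce the window that is needed.

The answers of the model in Lemma 2 need not be conditionals of a single distribution. For large constant profiles, treedepth remains in the exponent when we require that they are.

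**Theorem 3.** *Let the profile be a finite constant $N\ge k$. Then $N^*\ge\frac14(N/k)^{\mathrm{td}(G)}$, even if Definition 2 is restricted to models that sample exact conditionals of one distribution over programs.*

Both proofs are in Appendix D.

## 5 Examples

Suppose that $\log N_m=\Theta((m+1)^\alpha)$ for a fixed $\alpha\ge0$. A single context then has $\log F(k)=\Theta(k^{1+\alpha})$. The optimal multi-agent exponents are as follows.

| Dependency graph | $\log\Phi(G)$ |
|---|---|
| No edges | $\Theta(1)$ |
| Path (pipeline) | $\Theta(\log k)$ |
| $\sqrt k\times\sqrt k$ grid | $\Theta(k^{(1+\alpha)/2})$ |
| Bounded-degree expander | $\Theta(k^{1+\alpha})$ |

A path has treedepth $\lceil\log_2(k+1)\rceil$, attained by repeated bisection with boundaries of size at most two. The grid has treewidth $\sqrt k$, and treedepth $O(\sqrt k)$ by repeated halving. Expanders have treewidth $\Omega(k)$ (Grohe and Marx, 2009). Hence, even when each module has only a bounded number of neighbors, it can be impossible to improve the single-context exponent by more than a constant factor.

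For a constant profile $N$, every tree has $\Phi(G)\le Nk^{\log_2N}$, by splitting at centroids. Small changes of the window can matter greatly. On a path with a window of one module and $N_0=N_1=N$, a plan of finite cost must proceed outward from its first module, so $\Phi(G)=N^{\lfloor k/2\rfloor+1}$. If also $N_2=N$, then $\Phi(G)=N^{\lceil\log_2(k+1)\rceil}$. One more module of context turns an exponential cost into a polynomial one.

Since the prompts in Lemma 1 ignore test results, its bound on calls also holds when only an end-to-end test is available, as in Wolf et al. (2024). The system can test all combinations of the modules it generated, though this may take exponentially many tests. With local tests, one run of each test per call is enough.

## 6 Discussion

Under Assumption 1, the worst-case cost of generating a program is determined, up to a polynomial factor, by its dependency graph and the model's profile. Multi-agent systems gain exponentially when the graph can be split recursively along small separators. Writing those separators first is then nearly optimal.

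The result has limits. The lower bound uses constructed problems and models, whose module lengths grow with the parameters, and a particular LLM may do much better on a particular code base. Abilities beyond Assumption 1, such as self-critique, can help, as Theorem 2 shows. The upper bound needs the model to be competent in the order that the plan prescribes. We take the graph as given and measure context in modules, and we report no experiments. Measuring profiles of real models, and letting the system choose the decomposition, are left for future work.

## Appendix A: Proof of Lemma 1

Fix an optimal plan and write $\Phi=\Phi(G)$. For a root region $C$, set $u_C=|C|/(4k)$. For a child $D$ of $C$, set $u_D=|D|/(|C|-|D|)$. Define

$$\mu_C=\frac{N_{|\partial C|}}{u_C}\prod_{D\text{ child of }C}(1+u_D).$$

The procedure $\mathrm{Solve}(C,y_{\partial C})$ runs a $\mathrm{Poisson}(\mu_C)$ number of independent trials. Each trial has three steps.

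1. Sample $y_{v_C}\sim P(\cdot\mid y_{\partial C},v_C)$.
2. Run $\mathrm{Solve}(D,y_{\partial D})$ for every child $D$. This is possible because $\partial D\subseteq\partial C\cup\{v_C\}$.
3. Declare success if all children return assignments and all tests whose scope contains $v_C$ pass.

The procedure returns the assignment $y_C$ of a successful trial, if there is one. We run it on every root. All trials and recursive calls are executed regardless of the test results.

**Correctness.** A scope is a clique of $G$. If it meets $C$, it lies in $C\cup\partial C$, and it either contains $v_C$ or meets a child of $C$. By induction, a returned assignment passes every test whose scope meets $C$.

**Success probability.** We show by induction that, for extendable $y_{\partial C}$, the procedure returns an assignment with probability at least $1/(1+u_C)$.

With probability at least $1/N_{|\partial C|}$, step 1 gives an extendable $(y_{\partial C},y_{v_C})$. Then every $y_{\partial D}$ is extendable, and the children succeed independently with probabilities at least $1/(1+u_D)$. If they all do, the trial succeeds. Indeed, scopes that meet a child pass by correctness, and scopes inside $\partial C\cup\{v_C\}$ pass by extendability.

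The number of successful trials is therefore Poisson with mean at least $1/u_C$. It is zero with probability at most $e^{-1/u_C}\le u_C/(1+u_C)$, which completes the induction. The values $u_C$ of the roots sum to $1/4$, so all roots succeed with probability at least $3/4$.

**Number of calls.** Let $C_1\supset\dots\supset C_j$ be the chain from a root to a region $C_j$. The expected number of calls for $v_{C_j}$ is $\prod_i\mu_{C_i}$. For a child $D$ of $C$,

$$\frac{1+u_D}{u_D}=\frac{|C|}{|D|},\qquad 1+u_D=\Big(1-\frac{|D|}{|C|}\Big)^{-1}.$$

Over any family of children of total size $s$, the product of the factors $1+u_D$ is thus at most $|C|/(|C|-s)$. The siblings of $C_{i+1}$ contribute at most $|C_i|/|C_{i+1}|$, and the children of $C_j$ contribute at most $|C_j|$. Hence

$$\prod_{i=1}^j\mu_{C_i}\le\frac{\Phi}{u_{C_1}}\,|C_j|\prod_{i<j}\Big(\frac{|C_i|}{|C_{i+1}|}\Big)^2=\frac{4k|C_1|}{|C_j|}\,\Phi\le4k^2\Phi.$$

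The expected total is at most $4k^3\Phi$. By Markov's inequality, imposing a limit of $16k^3\Phi$ calls loses at most $1/4$ in success probability. ∎

## Appendix B: A Potential Function for the Lower Bound

A small region with a large boundary can cost more to finish than a larger region with a small boundary. The lower bound needs a measure of remaining work that never decreases when the region grows. The next lemma provides one. Its proof adapts the extremal and Menger arguments of Seymour and Thomas (1993) and Bellenbaum and Diestel (2002). Adler and Fluck (2024) also exchange vertices in order to control depth.

**Lemma 3.** *Let $G$ be connected and the profile finite. There is a function $\psi\ge1$ on connected sets, nondecreasing under inclusion, with $\psi(V)=\Phi(G)$, such that for every connected $C$ and every $v\in C$,*

$$\psi(C)\le N_{|\partial C|}\max_D\psi(D).\tag{1}$$

*Here $D$ ranges over the components of $C\setminus\{v\}$, and an empty maximum equals $1$.*

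*Proof.* Write $\Phi=\Phi(G)$. Let $X$ be a sequence of distinct vertices. For $u\in X$, let $C_u$ be the component containing $u$ after its predecessors in $X$ are deleted from $G$. For $x\in V$, define

$$L_X(x)=\prod_{u\in X:\ x\in C_u}N_{|\partial C_u|}.$$

Call the components of $G-X$ the *holes* of $X$. The *$\psi$-score* of $x$ is $L_X(x)$ if $x\in X$, and $L_X(x)\psi(H)$ if $x$ lies in the hole $H$. Say that $X$ is *$\psi$-cheap* if all scores are less than $\Phi$.

Call $\psi$ *admissible* if it takes values in $[1,\Phi]$, is nondecreasing under inclusion, and has no cheap sequence. The constant $\Phi$ is admissible. A sequence with a hole has a score of at least $\Phi$. For a sequence without holes, the sets $C_u$ form a plan, so $\max_xL_X(x)\ge\Phi$.

The admissible functions form a compact set. Choose one that minimizes the sum of its values. The empty sequence shows that $\psi(V)=\Phi$.

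Suppose that (1) fails for $C$ and $v$, and let $\rho$ be its right side. Choose an inclusion-minimal connected $H\subseteq C$ with $\psi(H)>\rho$. Then $v\in H$, since otherwise $H$ lies in some $D$ and $\psi(H)\le\psi(D)\le\rho$.

Lower the value at $H$ to $\rho$, and call the result $\psi'$. It is still nondecreasing, so by minimality some $X$ is $\psi'$-cheap. Since $X$ is not $\psi$-cheap, $H$ is one of its holes. We will turn $X$ into a $\psi$-cheap sequence, which is a contradiction.

**Disjoint paths.** Choose a connected $B$ with $H\subseteq B\subseteq C$ that minimizes $|\partial B|$, and put $Z=\partial B$. We claim that the graph induced on $(B\cup Z)\setminus H$ contains disjoint paths $P_z$, one from each $z\in Z$ to $\partial H$. A path may be a single vertex.

Otherwise, Menger's theorem gives a set $Y$ with $|Y|<|Z|$ that meets all $Z$–$\partial H$ paths in that graph. The component of $G-Y$ containing $H$ then cannot reach $Z$. It lies in $B$ and has its boundary in $Y$, contradicting the choice of $B$.

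**The new sequence.** Each $P_z$ meets $X$, because $\partial H\subseteq X$. Form $X'$ by scanning $X$ as follows:

- keep the vertices outside $B\cup Z$;
- for each $z$, replace the earliest vertex of $X$ on $P_z$ by $z$;
- delete all other vertices.

As a set, $X'=(X\setminus B)\cup Z$. Let $\pi:X'\to X$ be the order-preserving injection that sends each vertex to the one it came from.

Fix $u\in X'$, with region $C'_u$. Let $U'$ be its predecessors in $X'$, and $U$ the predecessors of $\pi(u)$ in $X$. Then

$$U'=\big(U\setminus(B\cup Z)\big)\cup\{z\in Z:P_z\text{ meets }U\}.$$

Fix $x_0\in H$. Let $\theta$ send all of $B$ to $x_0$ and fix every other vertex. We claim that

$$\theta(C'_u)\subseteq C_{\pi(u)}\qquad\text{and}\qquad|\partial C'_u|\le|\partial C_{\pi(u)}|.\tag{2}$$

For $z\in Z\setminus U'$, the set $P_z\cup H$ is connected and avoids $U$. Hence $\theta$ maps $V\setminus U'$ into $V\setminus U$, and maps the ends of each edge of $G-U'$ into one component of $G-U$. Also $\theta(u)=u$ lies in $C_{\pi(u)}$, because either $u=\pi(u)$, or both lie on $P_u$, which avoids $U$. This proves the inclusion.

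Now take $x\in\partial C'_u\subseteq U'$, with a neighbor $x'\in C'_u$.

- If $x\notin Z$, then $x\in U\setminus(B\cup Z)$ and $x'\notin B$. So $x'\in C_{\pi(u)}$ and $x\in\partial C_{\pi(u)}$.
- If $x\in Z$, then $P_x$ meets $U$. Either $x'\notin B$ and $x'\in C_{\pi(u)}$, or $x'\in B$ and $H\subseteq C_{\pi(u)}$. In both cases an end of $P_x$ has a neighbor in $C_{\pi(u)}$. The first vertex of $U$ reached from that end lies in $\partial C_{\pi(u)}$.

The paths are disjoint and lie in $B\cup Z$, so distinct $x$ give distinct vertices of $\partial C_{\pi(u)}$. This proves (2). Since the profile is nondecreasing and at least $1$, it follows that $L_{X'}(x)\le L_X(\theta(x))$ for all $x$.

**The contradiction.** The set $B$ is a hole of $X'$. Append $v$ to $X'$, so that its region is $B$. For $x\in B$, the new $\psi$-score is at most

$$L_X(x_0)\,N_{|Z|}\max_D\psi(D)\le L_X(x_0)\,\rho<\Phi,$$

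because $|Z|\le|\partial C|$ and each component of $B\setminus\{v\}$ lies in some $D$.

For $x\notin B$, the new product is at most $L_X(x)$. A new hole containing $x$ avoids both $B$ and $X$, so it lies in a hole of $X$ other than $H$. The new score of $x$ is therefore at most its old $\psi'$-score. Thus the new sequence is $\psi$-cheap. ∎

## Appendix C: Proof of Lemma 2

We may assume that $G$ is connected. Otherwise, use a component with the largest $\Phi$. On the remaining modules, let the tests accept only the empty string. The model returns that string when asked for one of them, and ignores them in its prompts.

**Rounding the profile.** Put

$$M=\lceil2kR\rceil,\qquad g_m=\Big\lceil\frac{M}{\min(N_m,R)}\Big\rceil,\qquad N'_m=\frac{M}{g_m}.$$

Then $N'$ is a finite profile, and

$$\frac{\min(N_m,R)}{1+1/(2k)}\le N'_m\le N_m.$$

A product of factors at least $1$ that reaches $R$ still does so when each factor is capped at $R$. Chains have at most $k$ regions, so the parameter $\Phi'$ of the profile $N'$ satisfies $\Phi'\ge Re^{-1/2}\ge R/2$. Take $\psi$ from Lemma 3 for $N'$.

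### C.1 The Problem

A *history* $h$ is a finite sequence of steps. It has a weight $W(h)$ and an *open set* $A(h)$. The empty history has weight $1$ and open set $V$.

If $A(h)\ne\emptyset$, then $h$ can be extended by any step $(C,v,i)$ in which $C\supseteq A(h)$ is connected, $v\in C$ and $i\in\{1,\dots,M\}$. The extension $h'$ has region $C(h')=C$ and weight $W(h')=W(h)N'_{|\partial C|}$. Its open set is determined as follows.

- If $W(h')\ge R/2$, then $A(h')=\emptyset$, and $h'$ is called *terminal*.
- Otherwise, $A(h')$ is a component of $C\setminus\{v\}$ maximizing $\psi$, with ties broken by a fixed rule.

By monotonicity of $\psi$ and (1), every nonterminal history satisfies $W(h)\psi(A(h))\ge\Phi'$. The same inequalities show that a step with $C=\{v\}$ gives $W(h')\ge\Phi'\ge R/2$. So the component in the second case always exists.

The problem has two secrets, chosen independently. The first is a uniform password $\sigma\in\{0,1\}^\lambda$. The second consists of independent uniform sets of $g_{|\partial C|}$ *good* values of $i$, one set for each triple $(h,C,v)$. A history is *lucky* if all its steps use good values. For a fixed terminal $h$,

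$$\Pr[h\text{ is lucky}]=1/W(h)\le2/R.\tag{3}$$

A history is *valid* if it is nonterminal or lucky. Its *name* $\langle h\rangle$ is a self-delimiting code of $h$, followed by $\sigma$ if $h$ is terminal. Write $f\preceq h$ when $f$ is a prefix of $h$.

Each history defines a partial program $a_h$ on $V\setminus A(h)$ by

$$a_h(u)=\langle f\rangle,\quad\text{where }f\text{ is the longest nonempty prefix of }h\text{ with }u\in C(f).$$

Such a prefix exists because the first region is $V$. It satisfies $u\notin A(f)$, since the region of any next step contains $A(f)$.

**The test on a scope $e$ accepts $y_e$ if and only if $y_e$ is a restriction of $a_h$ for some valid $h$.**

We use two facts.

**(F1)** If $y_S$ is a restriction of $a_h$, it is also a restriction of $a_f$, where $f\preceq h$ is the longest history named in $y_S$. We take $f$ empty when $S=\emptyset$. This follows directly from the definition of $a_h$.

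**(F2)** If $h$ is lucky, then $a_h$ is extendable. To see this, repeatedly take a step with a good value whose region is the current open set. The open set shrinks and no assigned module changes. We reach a lucky terminal history, whose program passes all tests.

In particular, a correct program exists. The next lemma shows that there are no unintended ones.

**Lemma 4.** *Every correct program equals $a_h$ for some lucky terminal $h$.*

*Proof.* Let $y$ be correct. For each $u$, we have $y_u=\langle h_u\rangle$ for a valid $h_u$ with $u\in C(h_u)\setminus A(h_u)$.

Let $f$ be a nonempty history, let $x,x'\in C(f)$ be adjacent, and suppose that $f\preceq h_x$. The two modules share a scope, so some $a_h$ agrees with $y$ on both. Then $f\preceq h_x\preceq h$. Since $h_{x'}$ is the longest prefix of $h$ whose region contains $x'$, we get $f\preceq h_{x'}$. As $C(f)$ is connected, the relation $f\preceq h_x$ holds for all $x\in C(f)$ once it holds for one.

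We deduce that

$$f\text{ is a nonempty prefix of some }h_u\quad\Longrightarrow\quad f\preceq h_x\text{ for all }x\in C(f).\tag{4}$$

Use downward induction on the length of $f$. For $f=h_u$, start from $x=u$. For a shorter $f$, start from any $x\in A(f)$. This vertex lies both in $C(f)$ and in the region of the next prefix, so $f\preceq h_x$ by induction.

Suppose that two of the histories $h_u$ branch after a common prefix $f$, into distinct one-step extensions $g$ and $g'$. Any $x\in A(f)$ lies in $C(g)\cap C(g')$. By (4), both $g$ and $g'$ are prefixes of $h_x$, which is impossible. So all the $h_u$ are prefixes of the longest one, $h$.

By (4), each $h_x$ is the longest prefix of $h$ whose region contains $x$. If $x\in A(h)$, this gives $h_x=h$, contradicting $x\notin A(h_x)$. Hence $h$ is terminal and $y=a_h$. Since $h$ is valid, it is lucky. ∎

### C.2 The Model

Let $\bot$ be a fixed string that is not a name. On a prompt $(y_S,v)$, the model returns $\bot$ unless $y_S$ is a restriction of $a_h$ for a valid $h$. In that case, by (F1), take $h$ to be the longest history named in $y_S$.

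If $h$ is terminal, the model returns $a_h(v)$. Otherwise, let $C$ be the component of $G-S$ containing $A(h)$.

- If $v\notin C$, the model returns $a_h(v)$.
- If $v\in C$, it draws a uniform $i$ and extends $h$ by $(C,v,i)$ to $h'$. It returns $\langle h'\rangle$ if $h'$ is valid, and $\bot$ otherwise.

We check Assumption 1 for every value of the secrets. Let $y_S$ be extendable. By Lemma 4, $h$ is a prefix of a lucky history, so it is lucky. If the model returns $a_h(v)$, the result is extendable by (F2).

In the remaining case, $\partial C\subseteq S$, so $h'$ is lucky with probability $1/N'_{|\partial C|}\ge1/N_{|S|}$. Since $S\cap C=\emptyset$, the assignment $(y_S,\langle h'\rangle)$ is a restriction of $a_{h'}$. It is extendable by (F2) whenever $h'$ is lucky.

### C.3 The Probability of Success

Define a *reference run* of the system, in which the model and the tests treat all terminal histories as unlucky. This run does not depend on the secrets. Couple it with the real run by using the same randomness for the system and for the model's draws. Consider two events.

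1. A call in the reference run draws a terminal history that is in fact lucky. By (3), this has probability at most $2T/R$.
2. A string submitted in the reference run, in a prompt, a test or the output, is the name of a terminal history. There are at most $k(T+Q+1)$ submitted strings, and each is such a name for at most one $\sigma$. This has probability at most $k(T+Q+1)2^{-\lambda}$.

By (F1), an assignment with no terminal name is a restriction of $a_h$ for a valid $h$ exactly when it is one for a nonterminal $h$. So if neither event occurs, the two runs receive the same answers at every step. Their common output contains no terminal name, and is incorrect by Lemma 4. Adding the two probabilities proves Lemma 2. ∎

## Appendix D: Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Put $t=\mathrm{tw}(G)$. For the upper bound, follow a plan whose boundaries have size at most $t$, from the roots down. At each region, resample $y_{v_C}$ until the verifier accepts $(y_{\partial C},y_{v_C})$. Every scope lies in $\partial C\cup\{v_C\}$, where $v_C$ is its last module to be written, so the final program is correct. The expected number of calls is at most $kN_t$, and Markov's inequality gives the bound.

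For the lower bound, use the profile that equals $1$ for $m<t$ and $N_t$ for $m\ge t$. It is pointwise at most the given profile, and its parameter $\Phi$ is at least $N_t$. Apply Appendix C to it with any finite $R$ such that $1\le R\le N_t$.

A step with $|\partial C|\ge t$ multiplies the weight by at least $R/2$, so it is terminal. In every other step, all values of $i$ are good. Hence every nonterminal history is lucky.

By (F1), (F2) and Lemma 4, an assignment with no terminal name is then extendable exactly when it is a restriction of $a_h$ for a nonterminal $h$. This rule does not involve the secrets, so the reference run can use it to answer verifier queries. The argument of Section C.3 gives $N^*\ge R/4$. ∎

**Proof of Theorem 3.** Use the construction of Section C.1 for the constant profile $N/k$, with $R=(N/k)^{\mathrm{td}(G)}$, allowing only steps with $C=A(h)$. The proofs of (F1), (F2) and Lemma 4 are unchanged, and now no step overwrites a module.

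Define a distribution $\nu$ over programs as follows. Grow a history from the empty one, choosing $v\in A(h)$ and $i$ uniformly at each step, until it is terminal. Output its program, with the password removed if the history is unlucky. The model samples from $\nu(y_v\mid y_S)$, and returns $\bot$ when $\nu(y_S)=0$.

Suppose that $y_S$ is a restriction of $a_h$, where $h$ is valid and is the longest history named in $y_S$. Conditioning on $y_S$ is then the same as conditioning the random history to extend $h$.

If $y_S$ is extendable, then $h$ is lucky. For $v\notin A(h)$, the model returns $a_h(v)$. For $v\in A(h)$, the next step chooses $v$ and a good value with probability at least $(1/k)(k/N)=1/N$. By (F2), Assumption 1 holds with profile $N$.

In the reference run, again treat all terminal histories as unlucky. The answer to a prompt without a terminal name can differ from the real answer only if one particular terminal history is lucky. If the prompt contains the code of a terminal history without the password, it is the first such history. Otherwise it is the history grown during the call. By (3), each call contributes at most $2/R$, and the argument of Section C.3 gives $N^*\ge R/4$. ∎
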